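# Relative Performance of Expected and Observed Fisher Information in Growing Dimension and in Degenerate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance matrix of a maximum likelihood estimate (MLE) is usually estimated by inverting either the expected or the observed Fisher information matrix (FIM). Cao (2013) concluded that, for a fixed number of parameters, the expected FIM has asymptotically no greater mean squared error in any entry. We extend the comparison to models in which the number $p$ of parameters grows with the sample size $n$, and we find where it stops being true. For $p\le n^{1-\eta}$ we decompose both mean squared errors, with remainder $O(p/n^2)$. For $p=o(\sqrt n)$ this gives their ratio in every non-degenerate entry. In that range we also prove that the expected FIM is asymptotically at least as good in every row, with no non-degeneracy condition. The threshold $\sqrt n$ is sharp for both conclusions. Rows cannot be replaced by entries: without a non-degeneracy condition, the entrywise inequality fails in every fixed dimension $p\ge2$.

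# 1. Introduction

Section 1.1 states the problem and Section 1.2 reviews earlier work. Section 1.3 describes our results and method. Section 1.4 lists the standard facts used in the proofs.

## 1.1 Motivation

Let $X_1,\dots,X_n$ be independent, not necessarily identically distributed, with density or mass functions $f_i(x,t)$, $t\in\Theta\subset\mathbb R^p$. Put

$$l_i(t)=-\log f_i(X_i,t),\qquad l=\frac1n\sum_{i=1}^n l_i,\qquad H(t)=\nabla^2l(t),\qquad F(t)=E_tH(t).$$

The MLE $\hat\theta$ is a measurable minimizer of $l$ over $\Theta$, and $\theta^*$ is the true parameter. The quantity to be estimated is the exact scaled covariance $\Sigma=n\operatorname{cov}(\hat\theta)$. The two candidates are the inverses of $\hat F=F(\hat\theta)$ and $\hat H=H(\hat\theta)$. For unit vectors $a,b$, define

$$M_F(a,b)=E\big[(a^T(\hat F^{-1}-\Sigma)b)^2\big],\qquad R_F(a)=E\|(\hat F^{-1}-\Sigma)a\|^2,$$

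and define $M_H,R_H$ in the same way from $\hat H$. For coordinate vectors, these are the mean squared errors of an entry and of a row.

Theorem 1 of Cao (2013) states that, for fixed $p$ and every entry,

$$\liminf_{n\to\infty}M_H/M_F\ge1,\tag{1.1}$$

with strict inequality when a certain variance stays positive. Two questions remain. The first is how many parameters the conclusion tolerates. The second is what happens when both errors are of smaller order than $1/n$. The argument for (1.1) has a remainder $o(1/n)$, so it does not determine the ratio in that case.

## 1.2 Literature review

Efron and Hinkley (1978) favor the observed FIM for estimating a conditional variance, and Lindsay and Li (1997) favor it for estimating the realized squared error. The unconditional target $\Sigma$ was studied by Cao and Spall (2009) for scalar parameters and by Cao (2013) for vectors. Yuan and Spall (2020) and Jiang (2021) transferred the comparison to confidence levels. All of this work is in fixed dimension, as is the second-order analysis of the covariance by Amir and Ghosh (2026).

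In fixed dimension, the first-order mechanism is classical. The difference $\hat H-\hat F$ is governed by the statistical curvature of Efron (1975), and it is approximately ancillary (Efron and Hinkley, 1978; Skovgaard, 1985). The leading terms in our Theorem 1 are those of Cao's Lemmas 2, 3 and 5.

In growing dimension, $p^2/n\to0$ is a known threshold for the asymptotic normality of plug-in estimates (Portnoy, 1988; Lin et al., 2024). Sur and Candès (2019) show that the inverse FIM misstates the variance in logistic regression when $p$ is proportional to $n$. These papers do not compare the two covariance estimates. We know of no earlier comparison in growing dimension, and of no proof that covers degenerate cases.

## 1.3 New approach

We prove the following.

1. **Entries.** For $p\le n^{1-\eta}$, each entry of $\hat H^{-1}$ has, to leading order, the variance of the entry of $\hat F^{-1}$ plus a curvature term. For $p=o(\sqrt n)$ this yields (1.1), with the value of the ratio and a rate, in every non-degenerate entry. For larger $p$ it limits the set of entries in which the ordering can fail (Theorem 1 and Corollary 1).
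2. **Rows.** For $p=o(\sqrt n)$, the row error of $\hat F^{-1}$ is asymptotically orthogonal to the row difference between the two estimates. The bound is *relative* to the sizes of these two vectors, so it applies at any polynomial rate of decay (Theorem 2).
3. **Sharpness.** Both conclusions can fail when $p^2/n$ tends to any positive limit. In degenerate entries, (1.1) can fail for each fixed $p\ge2$ (Section 3).

The proofs start from the usual expansion of the MLE in likelihood derivatives (McCullagh, 1987). We bound its terms by contracting tensors along a spanning tree, much as Katsevich and Katsevich (2026) do for Laplace integrals. Absolute bounds of this kind give the first result but not the second. For the second, we prove dimension-free inequalities for polynomials in the MLE. We combine these with the resampling of single observations, a device of Efron and Stein (1981).

## 1.4 Background

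### 1.4.1 *Moments and cumulants*

The expectation of a product of random variables is a sum over all partitions of the factors. Each partition contributes the product of the joint cumulants of its blocks. The joint cumulant of several products is the same sum, restricted to the partitions that connect all the products (Leonov and Shiryaev, 1959).

### 1.4.2 *Gaussian polynomials*

Let $G$ be standard normal in any dimension. Let $g$ be a polynomial of degree at most $N$ with values in a Hilbert space. For $q\ge2$,

$$(E\|g(G)\|^q)^{1/q}\le C_{N,q}(E\|g(G)\|^2)^{1/2},\qquad \sum_jE\|\partial_jg(G)\|^2\le N\,E\|g(G)\|^2.\tag{1.2}$$

The first inequality is hypercontractivity (Janson, 1997, Chapter 5), extended to Hilbert spaces by Minkowski's inequality. The second follows from the Hermite expansion.

# 2. Theoretical Analysis

Sections 2.1 and 2.2 give the notation and conditions. Section 2.3 contains six lemmas, and Section 2.4 contains the two theorems.

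## 2.1 Notation

Translate the parameter so that $\theta^*=0$. The model and $p$ may depend on $n$. Throughout, $n$ is large and $p\le n^{1-\eta}$ for a fixed $\eta>0$. Set

$$\delta=\sqrt{p/n},\qquad \varepsilon=p/\sqrt n=\sqrt n\,\delta^2 .$$

Constants $C$ do not depend on $n$, $p$, observation indices or unit vectors.

The norm of a tensor is $\|T\|=\sup|T[u_1,\dots,u_k]|$ over unit vectors. Its Hilbert–Schmidt norm satisfies $\|T\|_{HS}\le p^{(k-1)/2}\|T\|$. We write $\|\cdot\|_q$ for the $L^q$ norm, and $Z=O_*(r)$ if $\|Z\|_q\le C_qr$ for every $q$. A number is *negligible* if it is $O(n^{-L})$ for every $L$. An event is negligible if its probability is.

So that all moments exist, $\hat F^{-1}$ and $\hat H^{-1}$ are set to zero when they are undefined or have norm above $n$. Lemma 3 shows that this happens on a negligible event. Our lower bounds on $M_H$ and $R_H$ therefore hold without this convention too.

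Write $V(t)=F(t)^{-1}$, $F=F(0)$, $V=V(0)$ and $s_i=-\nabla l_i(0)$. Split $U_k=\nabla^kl(0)$ into its mean $\mu_k$ and its centered part $\xi_k$. Thus $\mu_1=0$ and $\mu_2=F$. Define

$$\Lambda(t)=\frac1n\sum_iE_t[\nabla^2l_i(t)\otimes\nabla l_i(t)],$$

$$y_i(t)=\nabla^2l_i(t)-E_t\nabla^2l_i(t)-\Lambda(t)[\cdot,\cdot,V(t)\nabla l_i(t)],\qquad Y=\frac1n\sum_iy_i .$$

If $\nabla l(\hat\theta)=0$, then $Y(\hat\theta)=\hat H-\hat F$. For given unit vectors $a,b$, put

$$v(t)=a^TV(t)b,\qquad w_i(t)=a^TV(t)y_i(t)V(t)b,\qquad w=\frac1n\sum_iw_i,$$

$$\sigma^2(a,b)=\nabla v(0)^TV\nabla v(0),\qquad \gamma^2(a,b)=nE\,w(0)^2 .$$

The number $\gamma^2$ is the variance in Cao's condition for strict inequality. We call an entry *non-degenerate* if $\liminf(\sigma^2+\gamma^2)>0$.

## 2.2 Conditions

There is a constant $K\ge1$ such that the following hold, with $\mathcal U=\{t:\|t\|<1/K\}$.

**A1.** $\Theta$ contains $\mathcal U$ and has diameter at most $n^K$. On $\mathcal U$, each $f_i(x,\cdot)$ is positive and infinitely differentiable, and $F(t)\succeq I/K$.

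**A2.** For all $k,q\ge1$, all $t\in\mathcal U$ and all unit vectors, $E_t|\nabla^kl_i(t)[u_1,\dots,u_k]|^q\le C_{k,q}$.

**A3.** There are vectors $x_i=x_i(X_i)$, possibly zero, with $u\cdot x_i=O_*(1)$ for unit $u$, that have the following property. Put $\|u\|_X=\max(\|u\|,|x_1\cdot u|,\dots,|x_n\cdot u|)$. For each $k\ge1$ there is $W_k=O_*(n^K)$ such that

$$\|\nabla^{k+2}l(t)[u,\dots,u,\cdot,\cdot]\|\le W_k\|u\|_X^k\quad\text{for all }u\text{ and all }\|t\|_X<1/K .$$

**A4.** Outside a negligible event, $l$ is convex on a convex subset of $\Theta$ that contains $\mathcal U$ and $\hat\theta$.

Condition A2 involves only fixed directions. Condition A3 is a crude bound on Taylor remainders. Condition A4 ensures that the MLE is the root of the likelihood equation near $\theta^*$.

For fixed $p$ and compact convex $\Theta$, A3 and A4 follow from classical assumptions. It suffices that the envelopes $\sup_t\|\nabla^kl_i(t)\|$ be $O_*(1)$ and that $El(t)$ have a well-separated minimum at $\theta^*$, uniformly in $n$.

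For growing $p$, the conditions hold in linear, logistic, probit and Poisson regression with standard normal covariates $x_i$, a true coefficient vector of bounded norm, and $\Theta$ a ball of fixed radius around it. The covariates count as part of the observations. In these models $l_i$ is a convex function $\phi_i$ of $x_i\cdot t$, and one takes $W_k=n^{-1}\sum_i\|x_i\|^2\sup_{|h|\le1}|\phi_i^{(k+2)}(h)|$.

We require more derivatives and moments than Cao (2013). On the other hand, we do not assume that any limits exist, or that stochastic remainders may be integrated (Cao's condition A7).

Condition A2 justifies differentiation under the integral sign. If $h$ is a polynomial in directional derivatives of $l_i$, then $\int|h|f_i$ is bounded on $\mathcal U$, and $\partial_u(hf_i)=(\partial_uh-h\,\partial_ul_i)f_i$ has the same form. Fubini's theorem along line segments then applies repeatedly. In particular, $F(t)$, $V(t)$ and $\Lambda(t)$ have bounded derivatives of all orders, and

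$$\partial_uF(0)=\mu_3[\cdot,\cdot,u]-\Lambda(0)[\cdot,\cdot,u],\tag{2.1}$$

$$E_tw_i(t)=0,\qquad \sum_iE_t[w_i(t)\nabla l_i(t)]=0\qquad(t\in\mathcal U).\tag{2.2}$$

Both $\sigma^2$ and $\gamma^2$ are bounded.

## 2.3 Preliminary results

Conditions A1–A4 are assumed throughout this section.

A *network* is a finite multigraph with a tensor at each vertex, one slot of the tensor being assigned to each edge end. Its value is the contraction along all edges. Its *cycle rank* is the number of edges outside a spanning forest.

**Lemma 1**

The absolute value of a network of cycle rank $r$ is at most $p^r$ times the product of the norms of its tensors.

*Proof*: Expand each edge outside a spanning forest in the coordinate basis. This gives $p^r$ forests with unit vectors in some slots. Contract each forest from its leaves, using the definition of the norm at each step. □

A *tree* is a connected network without cycles whose size does not depend on $n$. Each of its vertices carries either a deterministic tensor of norm $O(1)$ or one of the $\xi_k$. We allow zero, one or two free slots, giving scalar, vector and matrix trees. The *degree* is the number of vertices carrying a $\xi_k$. In a *sum of trees*, the number of terms does not depend on $n$.

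**Lemma 2**

**(a)** A scalar or vector tree of degree $d$ is $O_*(\delta^d)$. For each $\alpha>0$, a matrix tree of degree $d$ has norm at most $\delta^dn^\alpha$ outside a negligible event.

**(b)** Scalar trees $\tau_1,\dots,\tau_j$ of total degree $d$ satisfy

$$|\operatorname{cum}(\tau_1,\dots,\tau_j)|\le Cn^{1-j}\delta^{2\max(0,\lceil d/2\rceil-j+1)} .$$

**(c)** The scalar bound in (a) remains true if the tree has one *marked* vertex, not counted in the degree. A marked vertex carries a tensor that depends on a single observation and is $O_*(1)$ at any fixed unit vectors. The bound also remains true if some of the $\xi_k$ are computed after replacing some observations by independent copies.

*Proof*: By independence, A2 and Hölder's inequality, the joint cumulant tensor of $m\ge2$ of the $\xi_k$ has norm at most $Cn^{1-m}$.

Apply Section 1.4.1 to a product of scalar trees of total degree $d$. Each partition of the random vertices gives a network, in which every block is merged into one vertex carrying its cumulant tensor. Partitions with a singleton contribute zero. A block of size $m$ is formed by $m-1$ merges, so the total number $h$ of merges is at least $\lceil d/2\rceil$. The product of the norms is at most $Cn^{-h}$. Each merge raises the cycle rank by at most one. Lemma 1 therefore bounds the contribution by $C(p/n)^h\le C\delta^d$.

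Applied to even powers, this proves (a) for scalar trees. The squared norm of a vector tree is a scalar tree of twice the degree. For a matrix tree $A$, we have $\|A\|^{2q}\le\operatorname{tr}(A^TA)^q$, and the trace is a sum of $p$ scalar trees of degree $2qd$. Markov's inequality with large $q$ completes (a).

In (b), only connected networks occur. Then $h\ge j-1$ and the cycle rank is exactly $h-j+1$. The contribution is at most $Cn^{-h}p^{h-j+1}$, as required.

For (c), expand the moment of order $2q$. A block with at least one marked vertex and $m$ other vertices has a cumulant of norm at most $Cn^{-m}$. First merge the marked vertices within each block. This creates no cycle, because at every stage each component contains exactly one marked vertex. Each remaining merge brings a factor $n^{-1}$ and at most one cycle, and there are at least $qd$ of them. The moment is thus at most $C\delta^{2qd}$. Replacing observations by copies leaves all the cumulant bounds unchanged. □

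Define $z_1,z_2,\dots$ by solving, as a formal power series in $\lambda$,

$$\sum_{k\ge0}\frac1{k!}(\mu_{k+1}+\lambda\xi_{k+1})[z(\lambda),\dots,z(\lambda),\cdot]=0,\qquad z(\lambda)=\sum_{j\ge1}\lambda^jz_j .$$

The coefficient of $\lambda^j$ is $Fz_j$ plus terms that involve only $z_1,\dots,z_{j-1}$. By induction, $z_j$ is a sum of vector trees of degree $j$, and $z_1=-V\xi_1$. For a fixed integer $J$, put

$$\zeta=z_1+\dots+z_J,\qquad \Xi=\xi_2+\sum_{k=1}^J\frac1{k!}U_{k+2}[\zeta,\dots,\zeta,\cdot,\cdot].$$

**Lemma 3**

Let $L\ge3$, and let $J$ be large enough. For each $\alpha>0$, outside a negligible event, $\nabla l(\hat\theta)=0$ and

$$\|\hat\theta-\zeta\|+\|\hat H-F-\Xi\|\le n^{-L},\qquad \|\hat\theta\|_X+\|\Xi\|\le\delta n^\alpha .$$

*Proof*: We may take $\alpha\le\eta/4$. All statements below hold outside a negligible event. Lemma 2, with $x_i$ as the marked vertex, and a union bound give

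$$\|\zeta\|_X+\|\Xi\|\le\tfrac12\delta n^\alpha\le n^{-\eta/4}.$$

Also $\|u\|_X\le n\|u\|$ for all $u$, and $W_k\le n^{K+1}$ for $k\le J+1$.

Evaluate at $\zeta$ the Taylor polynomial of degree $J$ of $\nabla l$. By the definition of the $z_j$, the trees of degree at most $J$ cancel, so the value is $O_*(\delta^{J+1})$. By A3, the Taylor remainders for both $\nabla l(\zeta)$ and $H(\zeta)$ are at most $n^{K+1}\|\zeta\|_X^{J+1}$. Hence, for large $J$,

$$\|\nabla l(\zeta)\|+\|H(\zeta)-F-\Xi\|\le n^{-L-K-3}.$$

On the ball of radius $n^{-K-3}$ about $\zeta$, A3 shows that $H$ is Lipschitz with constant $n^{K+2}$. So $H\succeq I/(2K)$ there. It follows that $l$ has a strict local minimizer within distance $2Kn^{-L-K-3}$ of $\zeta$. This point is the unique minimizer on the convex set in A4, so it equals $\hat\theta$. The stated bounds follow. □

The next three lemmas are needed only for Theorem 2. Their constants do not depend on the coefficients of the polynomials $g$ and $h_i$.

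**Lemma 4**

Let $p=o(\sqrt n)$ and fix $N,J$. For large $n$, every Hilbert-space-valued polynomial $g$ of degree at most $N$ satisfies

$$\big\|\,\|\nabla^kg(\zeta)\|_{HS}\big\|_4\le Cn^{k/2}\|g(\zeta)\|_2\qquad(k\ge0).$$

*Proof*: Let $Z=\sqrt n\,\zeta$ and $G\sim N(0,V)$. Let $\kappa_j$ be the $j$th cumulant tensor of $Z$ minus that of $G$. Since $Ez_1=0$ and $n\operatorname{cov}z_1=V$, Lemma 2(b) gives

$$\|\kappa_1\|\le C\varepsilon,\qquad\|\kappa_2\|\le C\delta^2,\qquad\|\kappa_j\|\le Cn^{1-j/2}\quad(j\ge3).$$

The Hilbert–Schmidt norms are therefore at most $C\varepsilon$, $C\varepsilon\delta$ and $C\varepsilon\delta^{j-3}$. All are $O(\varepsilon)$.

Put $\mathcal D=\sum_j\langle\kappa_j,\nabla^j\rangle/j!$. For a real polynomial $h$, comparison of the formal moment generating functions gives $Eh(Z)=E(e^{\mathcal D}h)(G)$. The series is finite because $\mathcal D$ lowers the degree. The eigenvalues of $V$ are bounded above and below, so (1.2) gives $\|\mathcal Dh(G)\|_2\le C\varepsilon\|h(G)\|_2$ for $h$ of bounded degree. Thus

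$$|Eh(Z)-Eh(G)|\le C\varepsilon\|h(G)\|_2 .$$

Take $h=\|\tilde g\|^q$, where $\tilde g$ is a Hilbert-space-valued polynomial of degree at most $N$ and $q\in\{2,4\}$. By (1.2), $\|h(G)\|_2\le C\,Eh(G)$. Hence

$$E\|\tilde g(Z)\|^q=(1+O(\varepsilon))\,E\|\tilde g(G)\|^q .$$

Apply this to $\tilde g(z)=g(z/\sqrt n)$ and to its derivatives, and use (1.2) once more. □

Let $X'$ be an independent copy of the sample, with scores $s_i'$. For a set $\mathcal I$ of one or two indices, let $\zeta^{\mathcal I}$ be $\zeta$ computed with $X_j'$ in place of $X_j$ for $j\in\mathcal I$. It has the law of $\zeta$ and is independent of $(X_j)_{j\in\mathcal I}$. Let $E_i$ denote integration over $X_i$ alone.

**Lemma 5**

Let $p=o(\sqrt n)$ and $i\in\mathcal I$. Let $h_i(t)$ be a polynomial of bounded degree whose coefficients are square-integrable functions of $X_i$. Put

$$\nu(h_i)=\|h_i(\zeta^{\mathcal I})\|_2,\qquad S_i=\sum_{k\ge1}n^{-k/2}\|\nabla^kh_i(\zeta^{\mathcal I})\|_{HS}.$$

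Then $\|(E_iS_i^2)^{1/2}\|_4\le C\nu(h_i)$. Moreover, for some $\Omega=O_*(1)$,

$$|h_i(\zeta)-h_i(\zeta^{\mathcal I})|\le\delta S_i\Omega,\tag{2.3}$$

$$h_i(\zeta)=h_i(\zeta^{\mathcal I})+\frac1n\nabla h_i(\zeta^{\mathcal I})\cdot V\sum_{j\in\mathcal I}(s_j-s_j')+r_i,\qquad|r_i|\le\delta^2S_i\Omega.\tag{2.4}$$

*Proof*: The first claim is Lemma 4 for the Hilbert space $L^2(X_i)$. Next,

$$z_1-z_1^{\mathcal I}=\frac1nV\sum_{j\in\mathcal I}(s_j-s_j')=O_*(\sqrt p/n)=O_*(\delta/\sqrt n).$$

For $m\ge2$, change the random vertices of $z_m$ one at a time. This writes each coordinate of $n(z_m-z_m^{\mathcal I})$ as a sum of trees of degree $m-1$ with one marked vertex. By Lemma 2(c), $z_m-z_m^{\mathcal I}=O_*(\sqrt p\,\delta^{m-1}/n)$, which is $O_*(\delta^2/\sqrt n)$. Insert these bounds in the finite Taylor expansion of $h_i$ about $\zeta^{\mathcal I}$. □

The last lemma is the main step. It shows that the curvature term is nearly orthogonal to every polynomial in the MLE, even when both are very small.

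**Lemma 6**

Let $p=o(\sqrt n)$ and fix $N,J$. Let $P_i$ be the Taylor polynomial of degree $N$ of $w_i$ at $0$, and let $\bar P=n^{-1}\sum_iP_i$. For large $n$, every deterministic real polynomial $g$ of degree at most $N$ satisfies

$$|E[\bar P(\zeta)g(\zeta)]|\le C\big(\varepsilon\|\bar P(\zeta)\|_2+\delta^{N+1}\big)\|g(\zeta)\|_2 .$$

*Proof*: Let $\mathcal H$ be the Hilbert space of tuples $h=(h_i(X_i))_{i\le n}$, with $|h|^2=n^{-1}\sum_iEh_i^2$. Let $\mathcal H_0$ be the subspace defined by

$$Eh_i=0\ \text{ for all }i,\qquad \sum_iE[h_is_i]=0 .$$

A bar denotes an average over $i$. Let $\varphi(t)$ be the orthogonal projection of $P(t)=(P_i(t))_i$ onto $\mathcal H_0$. Explicitly,

$$P_i(t)=\varphi_i(t)+c_i(t)+\beta(t)\cdot s_i,\qquad c_i(t)=EP_i(t),\qquad F\beta(t)=\frac1n\sum_iE[P_i(t)s_i].$$

Put $\nu_i=\nu(\varphi_i)$ and $\nu^2=n^{-1}\sum_i\nu_i^2$. Thus $\nu$ is the $L^2$ norm of the deterministic function $t\mapsto|\varphi(t)|$ evaluated at $\zeta$.

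*Step 1: replacing $P$ by $\varphi$.* Let $\rho_i$ be the Taylor polynomial of degree $N+1$ of $f_i(X_i,t)/f_i(X_i,0)$. By A2, the coefficient tensors of $P_i$ and $\rho_i$ are $O_*(1)$ at fixed unit vectors. Differentiating (2.2) shows that the polynomials $E[P_i\rho_i]$ and $n^{-1}\sum_iE[P_i\nabla\rho_i]$ have no terms of degree at most $N$. For $\|t\|\le1$ they are therefore $O(\|t\|^{N+1})$. For such $t$ and unit $u$,

$$\|\rho_i(t)-1-t\cdot s_i\|_2\le C\|t\|^2,\qquad\|\partial_u\rho_i(t)-u\cdot s_i\|_2\le C\|t\| .$$

The Cauchy–Schwarz inequality now gives

$$\|\beta(t)\|+|c(t)|\le C\|t\|\,|P(t)|+C\|t\|^{N+1},$$

$$|\bar c(t)+t^TF\beta(t)|\le C\|t\|^2|P(t)|+C\|t\|^{N+1}.$$

When $\|t\|$ is below a small constant, the first line implies $|P(t)|\le2|\varphi(t)|+C\|t\|^{N+1}$. The vector $\zeta$ is this small outside a negligible event. We have $\bar P-\bar\varphi=\bar c+\beta\cdot\bar s$, and both $\zeta$ and $\bar s$ are $O_*(\delta)$. Hölder's inequality and Lemma 4 yield

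$$\|\bar P(\zeta)-\bar\varphi(\zeta)\|_2\le C\delta^2\nu+C\delta^{N+1}.\tag{2.5}$$

*Step 2: the cross term.* Let $h$ be an $\mathcal H_0$-valued polynomial of degree at most $2N$. Put $Q_i(t)=E[Vs_i\nabla h_i(t)^T]$. Then $\sum_iQ_i=0$. By Cauchy–Schwarz and Lemma 4,

$$\|\operatorname{tr}Q_i(\zeta)\|_2+\big\|\,\|Q_i(\zeta)\|_{HS}\big\|_2\le C\sqrt{pn}\,\nu(h_i)=Cn\delta\,\nu(h_i).\tag{2.6}$$

Apply $E_i$ to (2.4) with $\mathcal I=\{i\}$. The first term and the term containing $s_i'$ vanish, which leaves

$$E_ih_i(\zeta)=n^{-1}\operatorname{tr}Q_i(\zeta^{\mathcal I})+E_ir_i .$$

Here $|E_ir_i|\le\delta^2(E_iS_i^2)^{1/2}(E_i\Omega^2)^{1/2}$, so $\|E_ir_i\|_2\le C\delta^2\nu(h_i)$. Apply (2.3) to the deterministic polynomial $\operatorname{tr}Q_i$ and use (2.6). This shows that replacing $\zeta^{\mathcal I}$ by $\zeta$ causes an error of the same order. Thus

$$\|E_ih_i(\zeta)-n^{-1}\operatorname{tr}Q_i(\zeta)\|_2\le C\delta^2\nu(h_i).\tag{2.7}$$

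The traces cancel when we average over $i$, so

$$\Big\|\frac1n\sum_iE_ih_i(\zeta)\Big\|_2\le C\delta^2\Big(\frac1n\sum_i\nu(h_i)^2\Big)^{1/2}.\tag{2.8}$$

Take $h=g\varphi$. Lemma 4 gives $\nu(h_i)\le C\nu_i\|g(\zeta)\|_2$, and hence

$$|E[\bar\varphi(\zeta)g(\zeta)]|\le C\delta^2\nu\|g(\zeta)\|_2.\tag{2.9}$$

*Step 3: bounding $\nu$.* From now on $h=\varphi$. Put $D_i=I-E_i$ and $\psi_i=D_i[\varphi_i(\zeta)]$. By (2.5) and (2.8),

$$\|\bar P(\zeta)-\bar\psi\|_2\le C\delta^2\nu+C\delta^{N+1}.\tag{2.10}$$

We bound $nE\bar\psi^2=n^{-1}\sum_{i,j}E[\psi_i\psi_j]$ from below.

Consider the diagonal terms. By (2.6) and (2.7), $\|E_i\varphi_i(\zeta)\|_2\le C\delta\nu_i$. Use (2.3) on the event $\{\Omega\le\delta^{-1/2}\}$, whose complement is negligible. Up to a negligible term, this gives

$$\|\psi_i\|_2\ge(1-C\delta^{1/2})\nu_i .$$

Now let $i\ne j$. Since $D_i$ and $D_j$ are commuting orthogonal projections,

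$$E[\psi_i\psi_j]=E\big(D_j[\varphi_i(\zeta)]\,D_i[\varphi_j(\zeta)]\big).$$

Apply $D_j$ to (2.4) with $\mathcal I=\{i,j\}$. Since $S_i$ does not depend on $X_j$, we obtain

$$D_j[\varphi_i(\zeta)]=A_{ij}+\delta^2S_i\,O_*(1),\qquad A_{ij}=n^{-1}\nabla\varphi_i(\zeta^{\mathcal I})\cdot Vs_j .$$

The vector $\nabla\varphi_i(\zeta^{\mathcal I})$ is independent of $s_j$, so A2 gives $A_{ij}=n^{-1/2}S_i\,O_*(1)$. Given $\zeta^{\mathcal I}$, the variables $S_i$ and $S_j$ are independent. Lemma 5 therefore gives $\|S_iS_j\|_2\le C\nu_i\nu_j$. By Cauchy–Schwarz,

$$|E[\psi_i\psi_j]-E[A_{ij}A_{ji}]|\le C(\delta^2n^{-1/2}+\delta^4)\nu_i\nu_j\le C\varepsilon\,\nu_i\nu_j/n .$$

Furthermore, $E[A_{ij}A_{ji}]=n^{-2}E\operatorname{tr}(Q_i(\zeta)Q_j(\zeta))$. Using $\sum_iQ_i=0$ and (2.6),

$$\Big|\sum_{i\ne j}E[A_{ij}A_{ji}]\Big|=n^{-2}\Big|\sum_iE\operatorname{tr}\big(Q_i(\zeta)^2\big)\Big|\le Cn\delta^2\nu^2 .$$

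The off-diagonal terms thus contribute $O(\varepsilon\nu^2)$ to $nE\bar\psi^2$. Hence $nE\bar\psi^2\ge\nu^2/2$, up to a negligible term. Since $\sqrt n\,\delta^2=\varepsilon\to0$, (2.10) gives

$$\nu\le C\sqrt n\,\big(\|\bar P(\zeta)\|_2+\delta^{N+1}\big).$$

Substituting this in (2.5) and (2.9) proves the lemma. □

## 2.4 Main results

Define the bias matrices $B_F=E\hat F^{-1}-\Sigma$ and $B_H=E\hat H^{-1}-\Sigma$. Let $e_1,\dots,e_p$ be the coordinate vectors.

**Theorem 1**

Assume A1–A4 and $p\le n^{1-\eta}$. Then $\|B_F\|+\|B_H\|\le Cp/n$. Uniformly in unit vectors $a,b$,

$$nM_F(a,b)=\sigma^2+n(a^TB_Fb)^2+O(p/n),$$

$$nM_H(a,b)=\sigma^2+\gamma^2+n(a^TB_Hb)^2+O(p/n).$$

*Remark*: The leading variances are ordered throughout this range of $p$. A reversal at the scale $1/n$ can come only from the biases.

*Proof*: Use Lemma 3, the Taylor expansion of $v$, and the Neumann series for $(F+\Xi)^{-1}$. They show that each of $a\cdot\hat\theta$, $a^T\hat F^{-1}b$ and $a^T\hat H^{-1}b$ is within $O(n^{-3})$ in $L^2$ of a sum of scalar trees. The exceptional event does not matter, because the statistics are bounded by a power of $n$ and the trees have bounded moments.

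The parts of degree at most one are, respectively,

$$a\cdot z_1,\qquad v(0)+\nabla v(0)\cdot z_1,\qquad v(0)-a^TV(\xi_2+\mu_3[\cdot,\cdot,z_1])Vb .$$

We have $\partial_uv(0)=-a^TV\,\partial_uF(0)\,Vb$ and $Y(0)=\xi_2+\Lambda(0)[\cdot,\cdot,z_1]$. By (2.1), the third expression equals

$$v(0)+\nabla v(0)\cdot z_1-w(0).$$

By (2.2), $w(0)$ and $z_1$ are uncorrelated.

By Lemma 2(b), a tree of degree at least two has mean $O(\delta^2)$. Two trees of total degree at least three have covariance $O(\delta^2/n)$. It follows that $a^T\Sigma b$, $E[a^T\hat F^{-1}b]$ and $E[a^T\hat H^{-1}b]$ all equal $v(0)+O(\delta^2)$, which bounds the biases. It also follows that

$$n\operatorname{var}(a^T\hat F^{-1}b)=\sigma^2+O(\delta^2),\qquad n\operatorname{var}(a^T\hat H^{-1}b)=\sigma^2+\gamma^2+O(\delta^2).$$

Adding the squared biases completes the proof. □

**Corollary 1**

Under the conditions of Theorem 1, the following hold.

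**(a)** If $p=o(\sqrt n)$, every non-degenerate entry satisfies

$$\frac{M_F}{M_H}=\frac{\sigma^2}{\sigma^2+\gamma^2}+O(p^2/n).$$

Hence (1.1) holds, and it is strict if $\liminf\gamma^2>0$.

**(b)** In any row, the sum of $\gamma^2$ over the entries with $M_H\le M_F$ is at most $Cp^2/n$.

**(c)** For every unit vector $a$,

$$n\big(R_H(a)-R_F(a)\big)=\sum_{s=1}^p\gamma^2(a,e_s)+O(p^2/n).$$

*Remark*: Parts (b) and (c) remain informative beyond $\sqrt n$. Suppose that all the $\gamma^2$ are bounded below, as in linear regression with standard normal covariates and no intercept. Then the expected FIM is strictly better in every row, and in all but a fraction $O(p/n)$ of the entries.

*Proof*: Part (a) is immediate from Theorem 1. An entry with $M_H\le M_F$ satisfies $\gamma^2(a,e_s)\le n(a^TB_Fe_s)^2+Cp/n$. Summing over such entries and using $n\|B_Fa\|^2\le Cp^2/n$ gives (b). Summing both formulas of Theorem 1 over all $s$ gives (c). □

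The second theorem makes no assumption on $\sigma$ or $\gamma$. Write

$$R_D(a)=E\|(\hat H^{-1}-\hat F^{-1})a\|^2,\qquad \varepsilon_1=p/\sqrt n+n^{-1/3}.$$

**Theorem 2**

Assume A1–A4 and $p=o(\sqrt n)$. For every $L$ there is a constant $C$ such that, for large $n$ and every unit vector $a$,

$$|R_H(a)-R_F(a)-R_D(a)|\le C\varepsilon_1\sqrt{R_F(a)R_D(a)}+n^{-L}.\tag{2.11}$$

In particular,

$$R_H(a)\ge(1-C^2\varepsilon_1^2)R_F(a)-n^{-L}.\tag{2.12}$$

*Remark*: Thus $\liminf R_H/R_F\ge1$ whenever $R_F$ is bounded below by some power of $1/n$, however high. Summing over rows gives the same conclusion for the total squared error of the matrix. For $p=1$ a row is an entry, so (1.1) then holds in degenerate cases as well.

*Proof*: Put

$$\mathbf e=(\hat F^{-1}-\Sigma)a,\qquad\mathbf d=(\hat H^{-1}-\hat F^{-1})a .$$

Then $R_H-R_F-R_D=2E[\mathbf e\cdot\mathbf d]$. By Theorem 1, both vectors are bounded in $L^2$.

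Work outside the negligible event of Lemma 3, with $\alpha=\min(\eta/4,1/12)$. Let $\mathbf w=\hat F^{-1}Y(\hat\theta)\hat F^{-1}a$. Its $s$th coordinate is $w(\hat\theta)$ for $b=e_s$. Since $\hat H\mathbf d=-Y(\hat\theta)\hat F^{-1}a$, we have the exact identity

$$\mathbf d+\mathbf w=-\hat F^{-1}Y(\hat\theta)\,\mathbf d .\tag{2.13}$$

Moreover $\|Y(\hat\theta)\|\le C\delta n^{1/12}\le C\varepsilon_1$, because $\sqrt p\,n^{1/12}\le p+n^{1/6}$. Hence $\|\mathbf d+\mathbf w\|\le C\varepsilon_1\|\mathbf d\|$.

For $b=e_s$, let $\bar P_s$ be the polynomial of Lemma 6. Let $g_s$ be the Taylor polynomial of degree $N$ of $v(t)-a^T\Sigma e_s$. By A3 and the Leibniz rule, the derivative of order $N+1$ of $x\mapsto w(x\hat\theta)$ on $[0,1]$ is at most $O_*(n^{K+1})\|\hat\theta\|_X^{N+1}$. The same bound holds for $v$.

Since $\|\hat\theta\|_X\le n^{-\eta/4}$, we can choose $N$ so that both Taylor remainders, and also $\delta^{N+1}$, are below $n^{-L-3}$ outside a negligible event. The coefficients of these polynomials are $O_*$ of a power of $n$. We can therefore choose $J$ so that replacing $\hat\theta$ by $\zeta$ in them causes an equally small error.

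Put $\mathbf P=(\bar P_s(\zeta))_s$ and $\mathbf g=(g_s(\zeta))_s$. We have shown that

$$\|\mathbf e-\mathbf g\|_2\le n^{-L-1},\qquad\|\mathbf d+\mathbf P\|_2\le C\varepsilon_1\|\mathbf d\|_2+n^{-L-1}.$$

Apply Lemma 6 to each coordinate and sum, using Cauchy–Schwarz:

$$|E[\mathbf P\cdot\mathbf g]|\le C\big(\varepsilon\|\mathbf P\|_2+\sqrt p\,\delta^{N+1}\big)\|\mathbf g\|_2 .$$

The last two displays give $|E[\mathbf e\cdot\mathbf d]|\le C\varepsilon_1\|\mathbf e\|_2\|\mathbf d\|_2+Cn^{-L-1}$, which proves (2.11). Completing the square in $\sqrt{R_D}$ gives (2.12). □

# 3. Analytical Studies

The first example shows that the condition $p=o(\sqrt n)$ cannot be weakened in Corollary 1(a) or in Theorem 2. The other two show that (1.1) needs a non-degeneracy condition. In all three, $\theta^*=0$ and the observations are identically distributed.

## 3.1 Example 1—Normal mean on a sphere

This is a higher-dimensional version of Fisher's circle model (see Efron and Hinkley, 1978). Fix $\lambda>0$ and let

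$$X_i\sim N(m(t),\lambda I_{p+1}),\qquad m(t)=\big(t,\sqrt{1-\|t\|^2}\big),\qquad\|t\|\le\tfrac12 .$$

Up to a constant, $l(t)=-\bar X\cdot m(t)/\lambda$. The derivatives of $m$ are bounded, and $l$ is convex when the last coordinate of $\bar X$ is positive. So A1–A4 hold with $x_i=0$. Suppose that $p\le n^{1-\eta}$ and $\liminf p^2/n>0$.

Write $\bar X=m(0)+\sqrt{\lambda/n}\,(G_1,\dots,G_p,G_0)$ with independent standard normal $G_j$, and put $r=\|\bar X\|$. Outside a negligible event, $m(\hat\theta)=\bar X/r$. Consequently

$$\hat\theta_j=\sqrt{\lambda/n}\,G_j/r,\qquad\hat F^{-1}=\lambda(I-\hat\theta\hat\theta^T),\qquad\hat H^{-1}=\hat F^{-1}/r,$$

where

$$r^2=1+\lambda p/n+2\sqrt{\lambda/n}\,G_0+O_*(\sqrt p/n).$$

By symmetry, $\Sigma$ is a multiple of the identity. Expanding $G_1^2/r^2$ shows that the multiple is $\lambda-\lambda^2p/n+o(p/n)$. Also $\hat\theta\hat\theta_1=O_*(\sqrt p/n)$. With errors $o(p/n)$ in $L^2$, we therefore have

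$$(\hat F^{-1}-\Sigma)e_1\approx\frac{\lambda^2p}{n}e_1,\qquad(\hat H^{-1}-\Sigma)e_1\approx\Big(\frac{\lambda^2p}{2n}-\frac{\lambda^{3/2}}{\sqrt n}G_0\Big)e_1 .$$

For every diagonal entry and every row, it follows that

$$\frac{M_H}{M_F}=\frac14+\frac{n}{\lambda p^2}+o(1),\qquad\frac{R_H}{R_F}=\frac14+\frac{n}{\lambda p^2}+o(1).$$

The diagonal entries have $\gamma^2=\lambda^3>0$, so in fixed dimension they strictly favor the expected FIM. If instead $p^2/n\to c>0$, the ordering is reversed for every $\lambda>4/(3c)$. If $p^2/n\to\infty$, both ratios tend to $1/4$.

## 3.2 Example 2—Bilinear mean with two parameters

Let $X_i\sim N((t_1,t_2,t_1t_2),I_3)$, with $\Theta$ the closed unit disk. The fixed-dimension conditions of Section 2.2 hold. Write $\bar X=(u_1,u_2,u_3)$. The likelihood equations are

$$t_1=u_1+t_2(u_3-t_1t_2),\qquad t_2=u_2+t_1(u_3-t_1t_2).$$

By Lemmas 2 and 3,

$$\hat\theta_1=u_1+u_2u_3+u_1(u_3^2-u_2^2)+O_*(n^{-2}),$$

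so $\Sigma_{11}=1+1/n+O(n^{-3/2})$.

Both $F(t)$ and $H(t)$ have diagonal $(1+t_2^2,\,1+t_1^2)$. Their off-diagonal entries are $t_1t_2$ and $2t_1t_2-u_3$, respectively. Hence

$$(\hat F^{-1})_{11}=1-u_2^2+O_*(n^{-3/2}),\qquad(\hat H^{-1})_{11}=1-u_2^2+u_3^2+O_*(n^{-3/2}).$$

For the $(1,1)$ entry, with $G_2,G_3$ independent standard normal,

$$n^2M_F\to E(G_2^2+1)^2=6,\qquad n^2M_H\to E(G_3^2-G_2^2-1)^2=5 .$$

The ratio in (1.1) tends to $5/6$. Appending independent normal coordinates with unknown means gives the same limit for every fixed $p\ge2$.

This entry has $\sigma=\gamma=0$. The step of Cao (2013) that fails here is display (2.39), where a term of size $o(1)$ is divided by $nM_F$, which also tends to zero.

## 3.3 Example 3—Intercept in linear regression

Observe covariates $x_i\sim N(0,I_d)$ and responses with conditional distribution $N(t_0+t\cdot x_i,1)$, where $d$ is fixed. Here $\hat F^{-1}=I$.

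The intercept entry of $\hat H^{-1}$ is $T=n/\|\Pi\mathbf 1\|^2$, where $\Pi$ projects onto the orthogonal complement of the $d$ covariate columns. By rotational invariance, $T$ has the law of $1+\chi^2_d/\chi^2_{n-d}$, with independent chi-squared variables. Given the covariates, the least squares intercept is unbiased with variance $T/n$. The target is therefore $ET=1+d/(n-d-2)$. For $n>d+4$,

$$\frac{M_H}{M_F}=\frac{\operatorname{var}T}{(ET-1)^2}=\frac{2(n-2)}{d(n-d-4)}\longrightarrow\frac2d .$$

Restricting the parameter to a ball and applying the convention of Section 2.1 changes both errors by negligible amounts, and A1–A4 then hold. Thus (1.1) fails for $d\ge3$, and the limit can be arbitrarily close to zero.

# 4. Conclusions and Future Work

## 4.1 Conclusions

Under A1–A4, the advantage of the expected FIM extends to $p=o(\sqrt n)$ parameters, and in general no further. In that range it holds in every non-degenerate entry, with an explicit ratio of mean squared errors. It also holds in every row without a non-degeneracy condition, up to an error smaller than every power of $1/n$. For larger $p$, up to $n^{1-\eta}$, the entries that favor the observed FIM carry total curvature $O(p^2/n)$ in each row.

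Identity (2.13) explains why rows behave better than entries. The nonlinear effect of matrix inversion is small compared with the whole row of $\hat H^{-1}-\hat F^{-1}$, but it can dominate a single entry.

## 4.2 Future work

We have not minimized the number of derivatives and moments. Condition A2 also excludes most fixed regression designs of growing dimension. Dependent observations, as in state-space models, would require a substitute for the resampling in Lemmas 5 and 6. The comparison when $p$ is proportional to $n$ remains open.
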